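# The Tangent Kernel of Deep ReLU Networks Is Stably Invertible up to One Example per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest eigenvalue of the neural tangent kernel controls how fast, and with how large a change of weights, a linearized network fits arbitrary labels. It vanishes once the examples outnumber the weights. We prove that this is asymptotically the only obstruction. For a random ReLU network of any fixed depth, with proportional widths and $P$ weights, the eigenvalue stays bounded away from zero on $(1-\varepsilon)P$ Gaussian inputs. For two-layer networks we also determine its limit. Earlier bounds lost logarithmic factors for two-layer ReLU networks and polynomial factors for deep ones. The proof combines a new barrier argument for Gram matrices with an analysis of the covariance of gated features.

## 1 Introduction

Near its initialization, a neural network behaves like a linear model whose features are its gradients (Jacot et al., 2018). This model fits $n$ arbitrary labels stably when the Gram matrix of the features, the tangent kernel, has no small eigenvalue. Counting dimensions shows that at least $n$ weights are needed. How many suffice?

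For two-layer networks with $N$ hidden units in dimension $d$, Soltanolkotabi et al. (2019) treated smooth activations with $N\asymp d$ and $n$ a small multiple of $d^2$. For ReLU gates, Fiat et al. (2019) showed that $Nd\gtrsim n\log n$ suffices when $n\lesssim d^2$. Montanari and Zhong (2022) covered polynomial sample sizes under the condition $Nd\ge n\,\mathrm{polylog}(Nd)$. Experiments place the transition at $Nd\approx n$.

The gap is wider for deep networks. Nguyen et al. (2021) bound the eigenvalue for ReLU networks that have a layer with at least $n$ *units*, which at equal widths means order $n^2$ weights. Bombari et al. (2022) need only $n\,\mathrm{polylog}(n)$ weights, but they assume a Lipschitz derivative, which excludes ReLU.

Two other lines of work reach the scale $P\asymp n$. Karhadkar et al. (2023) show that most two-layer activation patterns give a Jacobian of full rank. Benigni and Paquette (2025) compute the limiting eigenvalue distribution for two layers with $N\asymp d$. Neither rank nor a limiting distribution rules out a few very small eigenvalues.

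We determine the threshold, including its constant.

- We prove that the tangent kernel of a deep ReLU network with proportional widths has smallest eigenvalue of order one whenever $n\le(1-\varepsilon)P$.
- For two layers, the same threshold holds from polylogarithmic to polynomial widths. When $d^\ell\ll N\ll d^{\ell+1}$, we find the exact limit of the eigenvalue.
- Both results rest on a sharp bound for Gram matrices of independent vectors. It needs only weak concentration of quadratic forms and allows dependent coordinates.

## 2 ReLU Networks with Frozen Gates

Consider a network with input dimension $N_0=d$ and hidden widths $N_1,\dots,N_L$. The matrices $W_l\in\mathbb R^{N_l\times N_{l-1}}$ have independent $\mathcal N(0,1/N_{l-1})$ entries, and $v\in\mathbb R^{N_L}$ is an independent readout. Starting from $a_0=x$, the network computes
$$z_l=W_la_{l-1},\qquad g_l=\mathbf 1\{z_l>0\},\qquad a_l=g_l\circ z_l,\qquad f(x)=\langle v,a_L\rangle/\sqrt{N_L},$$
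where $\circ$ is the entrywise product. We call $g_l$ the *gates*.

With the gates held fixed, $f$ is linear in each $W_l$. Its gradient is given by the backward pass
$$\beta_L=v,\qquad \delta_l=g_l\circ\beta_l,\qquad \beta_l=W_{l+1}^\top\delta_{l+1}.$$
Differentiating in the standardized weights $\sqrt{N_{l-1}}\,W_l$ gives the features
$$\phi(x)=\left(\frac{\delta_l\otimes a_{l-1}}{\sqrt{N_LN_{l-1}}}\right)_{l=1}^L\in\mathbb R^P,\qquad P=\sum_{l=1}^LN_lN_{l-1}.$$
For example, when $L=1$ the vector $\phi(x)$ contains one copy of $x$ for each open gate.

We draw independent inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ and study
$$K_{ik}=\langle\phi(x_i),\phi(x_k)\rangle .$$
If $\lambda_{\min}(K)\ge c$, the linearized model fits every $y\in\mathbb R^n$ with a weight change of norm at most $\|y\|/\sqrt c$. Gradient flow on its squared loss then shrinks the residual like $e^{-ct}$. The diagonal of $K$ is of order one, so a constant lower bound has the best possible order.

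Our conventions do not affect the threshold. Training $v$ adds a positive semidefinite matrix of rank $o(P)$. Rescaling layers by constants changes $\lambda_{\min}$ by a bounded factor. Since $\phi$ is positively homogeneous, the results also hold for uniform inputs on the sphere of radius $\sqrt d$.

## 3 The Exact Threshold for Stable Interpolation

### 3.1 Background: Independent Features

Suppose that feature vectors in $\mathbb R^m$ have independent $\mathcal N(0,1/m)$ coordinates and that $n/m\to\gamma<1$. The smallest eigenvalue of their Gram matrix then converges to $(1-\sqrt\gamma)^2$ (Bai and Yin, 1993).

Tangent features are far from this setting. Their $P\asymp d^2$ coordinates are discontinuous functions of only $d$ random variables. Moreover, the features of different layers are built from the same weights and gates, so they could be redundant.

### 3.2 Extension to Gated Features

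Throughout, limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one.

**Theorem 3.1.** *Fix $L\ge1$. Suppose that $N_l/d\to\alpha_l\in(0,\infty)$ and $v\sim\mathcal N(0,I)$. For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,L,\alpha)>0$ such that, if $n\le(1-\varepsilon)P$, then $\lambda_{\min}(K)\ge c$ with high probability.*

For $n>P$ the kernel is singular, so the threshold is exact.

Given the weights, the vectors $\phi(x_i)$ are independent. We use two properties of their law. The first is the following.

**Definition 3.2.** A sequence of random vectors $\phi$ with second moment $S=\mathbb E\,\phi\phi^\top$ is *concentrated* if, for some $\eta=o(1/\log^2n)$,
$$\sup_{\|A\|\le1}\mathbb P\big(|\phi^\top A\phi-\operatorname{tr}SA|>\eta\big)=o(1/n).$$

The second property is that $S$ has enough eigenvalues of the natural size.

**Proposition 3.3.** *Let $\phi$ be concentrated. Suppose that $S$ has $m$ eigenvalues of size at least $c/m$, where $c>0$ is fixed and $n/m\to\gamma\in(0,1)$. For every $b<(1-\sqrt\gamma)^2$, the Gram matrix of $n$ independent copies of $\phi$ has smallest eigenvalue at least $cb$ with high probability.*

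**Proposition 3.4.** *In the setting of Theorem 3.1, let $n\asymp P$ and fix $\varepsilon>0$. There are $c>0$ and sets of weights of probability tending to one on which, uniformly,*

*(a) $\phi(x)$ is concentrated, and*

*(b) $S=\mathbb E_x\,\phi\phi^\top$ has at least $(1-\varepsilon)P$ eigenvalues of size at least $c/P$.*

*Proof of Theorem 3.1.* Adding examples can only lower $\lambda_{\min}$, so take $n=\lfloor(1-\varepsilon)P\rfloor$. Apply Proposition 3.4 with $\varepsilon/2$, condition on the weights, and apply Proposition 3.3 with $m=\lceil(1-\varepsilon/2)P\rceil$. ∎

### 3.3 Proof Sketch

Complete proofs are in Appendix A.

#### 3.3.1 Background: The Barrier Method

Spielman and Srivastava (2012) select vectors one at a time while keeping the nonzero eigenvalues of $A=\sum\psi_i\psi_i^\top$ above a slowly falling barrier $y$. Let $R=(A-y)^{-1}$. A new vector $\psi$ adds an eigenvalue above the barrier exactly when $\psi^\top R\psi<-1$.

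Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018) developed barrier arguments for random vectors. Their lower bounds concern the case of more samples than dimensions. From the latter paper we take the idea of an extra shift that regularizes the resolvent.

#### 3.3.2 Proof Sketch of Proposition 3.3

We cannot select our vectors, so all $n$ steps must succeed. Concentration guarantees this only while $\|R\|$ is small. The usual potential, $\operatorname{tr}R$, hardly notices a single eigenvalue close to the barrier.

Our observation is that $R$ itself evolves like a matrix supermartingale. Adding a vector increases it by a multiple of $R\psi\psi^\top R$, and lowering the barrier decreases it by a multiple of $R^2$. The mean and variance of the increase are both bounded by multiples of $R^2$. A slightly faster barrier therefore makes $\operatorname{tr}e^{\theta R}$ a supermartingale for a constant $\theta>0$. This keeps $\|R\|=O(\log n)$ throughout.

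#### 3.3.3 Proof Sketch of Proposition 3.4

For (a), we smooth the gates and use Gaussian concentration.

For (b), we write each linear function of $\phi$ as a quadratic form in the gates and activations, plus a remainder. The fourth moments of these variables asymptotically obey Wick's formula, and the remainder is nearly uncorrelated with quadratic functions of the forward pass. The question about order $d^2$ weights thus reduces to one about order $d$ units.

To answer that question, we correlate each unit with $e^{i\tau z}$ for a large constant $\tau$. This test detects the unit's own jump and kink with strength polynomial in $1/\tau$. Its response to other units in the same or earlier layers is exponentially small in $\tau^2$. The resulting covariance matrix is nearly triangular.

## 4 Networks with Two Layers

With one hidden layer we can allow very different $N$ and $d$, and we can identify the constant. Let $\hat g_q$ be the coefficients of the step function in the orthonormal Hermite basis, and put
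$$\kappa_\ell=\sum_{q>\ell}\hat g_q^2>0 .$$
For instance, $\kappa_0=\frac14$ and $\kappa_1=\kappa_2=\frac14-\frac1{2\pi}$.

**Theorem 4.1.** *Let $L=1$, $N=N_1$ and $v\in\{\pm1\}^N$. Fix an integer $\ell\ge0$. Suppose that $(\log d)^{17}\le N=o(d^{\ell+1})$ and $n/(Nd)\to\gamma\in(0,1)$. Then, with high probability,*
$$\lambda_{\min}(K)\ge\kappa_\ell(1-\sqrt\gamma)^2-o(1).$$
*If also $N/d^\ell\to\infty$, then $\lambda_{\min}(K)\to\kappa_\ell(1-\sqrt\gamma)^2$ in probability.*

The factor $\kappa_\ell$ is the part of the gate that low-degree polynomials miss. It is the constant found by Montanari and Zhong (2022) when $Nd$ exceeds $n$ by a polylogarithmic factor. The factor $(1-\sqrt\gamma)^2$ is the cost of finite width, and it is the same as for independent features.

## 5 Discussion

At initialization, a ReLU network has asymptotically one stable degree of freedom per weight. Sharing weights and gates between layers costs only a vanishing fraction of this capacity.

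Our results assume fixed depth and Gaussian or spherical inputs, and Theorem 3.1 assumes proportional widths. We do not identify the limiting eigenvalue for deep networks or at the two-layer scales $N\asymp d^\ell$, although the threshold holds in both cases. The window $n=(1-o(1))P$ also remains open. Proposition 3.3 does not depend on the architecture, so extending the threshold to other networks only requires the two properties in Proposition 3.4.

## A Proofs

### A.1 Proof of Proposition 3.3

We use a consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric $H$ and a bounded random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.\tag{1}$$

**Reduction.** Project onto the top $m$ eigenvectors of $S$ and shrink each coordinate to second moment $c/m$. This contraction can only decrease the Gram matrix, and it preserves concentration. Dividing by $\sqrt c$ leaves concentrated vectors $\psi_i\in\mathbb R^m$ with $\mathbb E\,\psi_i\psi_i^\top=I/m$. Put $A_k=\sum_{i\le k}\psi_i\psi_i^\top$. We may assume $b>0$, and we must show that $A_n$ has $n$ eigenvalues above $b$.

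**Constants.** Let $u=\sqrt\gamma/(1-\sqrt\gamma)$, so that $\frac1{1+u}-\frac\gamma u=(1-\sqrt\gamma)^2$. Choose $y_0<1/(1+u)$ and $\epsilon>0$ such that
$$s:=\frac{1+2\epsilon}{um}\qquad\text{satisfies}\qquad y_0-ns-\epsilon\ge b$$
for large $n$. Set $Q=1/(b\epsilon)$. Fix $\theta>0$ such that $e^z-1\le(1+\epsilon)z$ on $[0,3Q\theta/u]$, and let $M=2\theta^{-1}\log n$. Then $\eta M^2\to0$.

**The invariant.** We construct barriers $y_k=y_0-ks-r_k$, starting from $r_0=0$. Write $R_k=(A_k-y_k)^{-1}$ and $G(R)=-\operatorname{tr}R/m$. We maintain two properties:

1. $0\le r_k<\epsilon$, and $A_k$ has $k$ eigenvalues above $y_k$. Its other eigenvalues are then zero.
2. $G(R_k)\ge1/y_0+Qr_k-k\eta M^2/(um)$.

Both hold at $k=0$. For large $n$, the second implies $G(R_k)\ge1+u+\eta M+Qr_k$. We abort unless $R_k\preceq MI$. Otherwise, for $k<n$, we make three moves.

**First move: regularize.** Lower the barrier continuously until the resolvent first satisfies $\operatorname{tr}R^2\le Qm$. Add the distance travelled to $r_k$ to obtain $r_{k+1}$.

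During this move $R$ decreases, and $G$ increases at rate at least $Q$. Since $G\le1/b$ while the barrier is at least $b$, the move ends with $r_{k+1}<\epsilon$. Call the resulting resolvent $R'\preceq R_k$.

**Second move: shift.** Lower the barrier by $s$, reaching $y_{k+1}\ge b$, and let $T=(A_k-y_{k+1})^{-1}$. The matrices $R'$ and $T$ commute. The ratio of their corresponding eigenvalues is at least $1-s/b$. For large $n$, therefore,
$$R'-T=sR'T\succeq\frac{1+\epsilon}{um}T^2,\qquad \operatorname{tr}T^2\le2Qm,\qquad\|T\|\le M .$$

**Third move: add a vector.** The vector $\psi=\psi_{k+1}$ is independent of $T$. With conditional probability $1-o(1/n)$,
$$-\psi^\top T\psi\ge G(T)-\eta M\ge1+u,\qquad \|T\psi\|^2\le\frac{\operatorname{tr}T^2}m+\eta M^2\le3Q.\tag{2}$$
We abort if (2) fails.

Otherwise $1+\psi^\top T\psi<0$, so adding $\psi\psi^\top$ changes the sign of $\det(A_k-y_{k+1})$. By interlacing, exactly one eigenvalue crosses the barrier. This preserves the first property. The Sherman–Morrison formula gives
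$$R_{k+1}=T-\frac{T\psi\psi^\top T}{1+\psi^\top T\psi}\preceq R'-\frac{1+\epsilon}{um}T^2+X,\tag{3}$$
where $X=u^{-1}T\psi\psi^\top T\,\mathbf 1\{\|T\psi\|^2\le3Q\}$. Taking traces and using (2) yields $G(R_{k+1})\ge G(R')-\eta M^2/(um)$. This preserves the second property.

**The resolvent stays bounded.** Conditionally on the past, $0\preceq X\preceq(3Q/u)I$ and $\mathbb EX\preceq T^2/(um)$. By the choice of $\theta$,
$$\log\mathbb Ee^{\theta X}\preceq\mathbb Ee^{\theta X}-I\preceq\theta\,\frac{1+\epsilon}{um}T^2 .$$
Let $Z_k=\operatorname{tr}e^{\theta R_k}$ if $k$ steps have been completed, and $Z_k=0$ otherwise. By (1), (3) and the monotonicity of the trace exponential, $Z_k$ is a nonnegative supermartingale. Since $Z_0\le m$,
$$\mathbb P\big(\max_kZ_k\ge n^2\big)\le m/n^2 .$$
Outside this event, $R_k\preceq MI$ always holds. The total probability of aborting is thus $m/n^2+n\cdot o(1/n)=o(1)$. The first property at $k=n$ proves the proposition. ∎

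### A.2 The Network on Finitely Many Inputs

Sections A.2 to A.4 assume the setting of Theorem 3.1. We use the following conventions.

- $\mathbb E_x$ and $\operatorname{Cov}_x$ average over the input with the weights fixed, and $\bar Y=Y-\mathbb E_xY$.
- $O_*(t)$ denotes a random variable whose $L^q$ norm is $O(t)$ for every fixed $q$.
- $\Omega$ is the event that all $\|W_l\|\le C$ and $\|v\|\le C\sqrt d$. It has probability at least $1-e^{-cd}$.
- We put $z_0=x$ and $\alpha_0=1$.

Fix $r$ independent inputs, where $r$ is constant. Let $Z_{lj}\in\mathbb R^r$ collect the values of unit $j$ of $z_l$ on these inputs.

**Lemma A.1.** *There are Gaussian vectors $Z_l^\infty=(\mu_l+\sigma_l\zeta_i)_{i\le r}$ with the following property. For measurable functions $h$ of polynomial growth, the variables*
$$\sqrt d\,\Big(\frac1{N_l}\sum_jh(Z_{lj})-\mathbb Eh(Z_l^\infty)\Big)$$
*are $O_*(1)$, and any finite collection of them converges jointly to a centered Gaussian. Here $\sigma_l>0$, $\mu_l$ is a centered Gaussian that may be zero, and the $\zeta_i$ are independent standard Gaussians independent of $\mu_l$.*

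*Proof.* For $l=0$ this is the central limit theorem. For $l\ge1$, condition on the inputs and the earlier layers. The $Z_{lj}$ are then independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is the Gram matrix of the $a_{l-1}(x_i)$ divided by $N_{l-1}$.

By induction, $\sqrt d(\Sigma-\Sigma^\infty)$ is $O_*(1)$ and asymptotically Gaussian. The limit $\Sigma^\infty$ has equal diagonal entries and equal nonnegative off-diagonal entries. The latter are strictly smaller, because the activations of a nondegenerate Gaussian pair differ with positive probability. This gives the stated form of $Z_l^\infty$ and shows that $\Sigma^\infty\succ0$.

Split the deviation at the conditional mean $\mathbb E_\Sigma h$. The first part obeys the conditional central limit theorem with a deterministic limiting covariance, so it is asymptotically independent of the earlier layers. The Marcinkiewicz–Zygmund inequality bounds its moments. For the second part, $\Sigma\mapsto\mathbb E_\Sigma h$ is smooth near $\Sigma^\infty$ and has polynomial growth. This gives the moment bounds, and the delta method gives the limit. ∎

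A *forward vector* is a concatenation of a fixed number of vectors $h(z_l)$. Each $h:\mathbb R\to\mathbb R$ has polynomial growth and is applied entrywise. For a forward vector $Y$, the constants in Lemma A.1 cancel in a double difference:
$$\langle Y(x_1)-Y(x_3),\,Y(x_2)-Y(x_4)\rangle=O_*(\sqrt d).\tag{4}$$

**Lemma A.2.** *Let $Y$ and $U$ be forward vectors. Then:*

*(a) $\langle\bar Y(x_1),\bar Y(x_2)\rangle=O_*(\sqrt d)$.*

*(b) $\|\operatorname{Cov}_x(Y,U)\|_F^2/d$ converges in probability to a constant.*

*(c) The fourth cumulant tensor $\mathcal K$ of $Y$, with the weights fixed, satisfies $\mathbb E\|\mathcal K\|_F^2=o(d^2)$.*

*Proof.* For $i\ne k$, put $\xi_{ik}=\langle\bar Y(x_i),\bar Y(x_k)\rangle/\sqrt d$, and define $\xi'_{ik}$ from $U$ in the same way. Averaging (4) over $x_3,x_4$ gives (a).

Now average (4) over only $t$ independent auxiliary pairs. After division by $\sqrt d$, this approximates $\xi_{12}$ in $L^2$ to within $O(t^{-1/2})$, uniformly in $d$. For fixed $t$, the approximations are jointly asymptotically Gaussian by Lemma A.1. Hence any finite family of the $\xi_{ik},\xi'_{ik}$ converges to a centered Gaussian, and by (a) all moments converge.

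Variables belonging to different pairs $\{i,k\}$ are uncorrelated, because some input occurs in only one of them. They are therefore independent in the limit.

The quantity in (b) has mean $\mathbb E\,\xi_{12}\xi'_{12}$ and second moment $\mathbb E\,\xi_{12}\xi'_{12}\xi_{34}\xi'_{34}$. Its mean converges and its variance tends to zero.

For (c), recall that $\mathcal K$ is $\mathbb E_x\bar Y^{\otimes4}$ minus the three pairings of the covariance. Expanding the square gives
$$\frac{\mathbb E\|\mathcal K\|_F^2}{d^2}=\mathbb E\big[\xi_{12}^4-6\xi_{12}^2\xi_{13}^2+3\xi_{12}^2\xi_{34}^2+6\xi_{12}\xi_{23}\xi_{34}\xi_{41}\big].$$
If $w$ is the limiting variance of $\xi_{12}$, the limit is $3w^2-6w^2+3w^2+0=0$. ∎

We next treat the backward pass. Let $\operatorname{clip}$ truncate each coordinate to $[-\log d,\log d]$, and put $\nu_l=\mathbb E_x\beta_l$. Let $\mathcal F$ be the $\sigma$-field generated by the $r$ inputs and all their preactivations.

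**Lemma A.3.** *(a) $\mathbb E\|\beta_l-\operatorname{clip}\beta_l\|^2=O(1)$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that, with high probability, $c\le|\nu_{lj}|\le1/c$ for all but $\varepsilon d$ indices $(l,j)$.*

*(c) If $D$ is diagonal and $\mathcal F$-measurable with $\|D\|\le1$, then*
$$\mathbb E\big[\beta_l(x_i)^\top D\beta_l(x_k)\mid\mathcal F\big]=\operatorname{tr}D\prod_{t>l}\frac{\langle g_t(x_i),g_t(x_k)\rangle}{N_{t-1}}+O_*(1).$$

*Proof.* We use Gaussian conditioning, as in Bolthausen (2014) and Yang (2020). Let $\Pi_l$ project onto the span of the $a_{l-1}(x_i)$. Put
$$\widetilde W_l=W_l(I-\Pi_l)+W_l'\Pi_l,$$
where $W_l'$ is an independent copy of $W_l$. The preactivations depend on $W_l$ only through $W_l\Pi_l$. By induction over layers, the $\widetilde W_l$ have the same joint law as the $W_l$ and are independent of $\mathcal F$.

Write $\beta_l(x)=B(x)^\top v$, where
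$$B=\operatorname{diag}(g_L)W_L\cdots\operatorname{diag}(g_{l+1})W_{l+1}.$$
Define $\widetilde B$ with the same gates and the matrices $\widetilde W_t$. Then $B-\widetilde B$ has rank $O(1)$ and norm $O_*(1)$.

For (a), we have $\mathbb E\|(B-\widetilde B)^\top v\|^2=O(1)$. The coordinates of $\widetilde B^\top v$ are conditionally centered Gaussians. Their variances are bounded outside an event of exponentially small probability, so their tails beyond $\log d$ are negligible.

For (c), averaging over $v$ gives $\operatorname{tr}\big(B(x_i)DB(x_k)^\top\big)$. Replacing $B$ by $\widetilde B$ changes this by $O_*(1)$. Now apply $\mathbb E\,\widetilde W_tA\widetilde W_t^\top=(\operatorname{tr}A/N_{t-1})I$ layer by layer.

For (b), let $H=W_L\cdots W_{l+1}$, and define $\widetilde H$ likewise. Follow the inner product of the $j$th columns of $\widetilde H$ and $\widetilde B$ through the layers. Layer $t$ multiplies it by $\|g_t\|^2/N_{t-1}\to\alpha_t/(2\alpha_{t-1})$, up to an error $O_*(d^{-1/2})$. So $(\widetilde H^\top\widetilde B)_{jj}$ tends in $L^1$ to a constant $c_l>0$, uniformly in $j$.

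The matrix $H^\top B-\widetilde H^\top\widetilde B$ has trace norm $O_*(1)$. Averaging over $x$ therefore gives
$$\mathbb E\sum_j\big|(H^\top\mathbb E_xB)_{jj}-c_l\big|=o(d).$$
Since $\|H\|\le C$ with high probability, all but $o(d)$ columns of $\mathbb E_xB$ have norm bounded below.

Given the matrices, $\nu_l=(\mathbb E_xB)^\top v$ is Gaussian, and all but $o(d)$ of its coordinates have variance bounded below. Thus $\sum_j(2-|\nu_{lj}|/c)_+$ has mean at most $Ccd+o(d)$. This sum is $O(\sqrt d/c)$-Lipschitz in $v$, so it concentrates, which bounds the number of small coordinates. The inequality $\|\nu_l\|^2\le Cd$ on $\Omega$ bounds the number of large ones. ∎

### A.3 Proof of Proposition 3.4(a)

We first give a criterion that will also serve for Theorem 4.1.

**Lemma A.4.** *Suppose that $\log n\asymp\log d$ and $\|\phi(x)\|\le C\|x\|/\sqrt d$. Let $\Delta\ge0$ be $\lambda$-Lipschitz with $\mathbb E_x\Delta\le\eta$. Suppose that, on the ball $\|x\|\le2\sqrt d$, there is a $\lambda$-Lipschitz map $\phi^\circ$ with $\|\phi^\circ\|\le C$ and $\|\phi-\phi^\circ\|\le\Delta$. If $1/d\le\eta=o(1/\log^2n)$ and $\eta^2/\lambda^2\gg\log n$, then $\phi$ is concentrated.*

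*Proof.* Extend $\phi^\circ$ by projecting onto the ball. For $\|A\|\le1$, the function $\phi^{\circ\top}A\phi^\circ$ is $O(\lambda)$-Lipschitz. By Gaussian concentration, with probability $1-n^{-\omega(1)}$ it is within $\eta$ of its mean, $\Delta\le2\eta$, and $x$ lies in the ball. On this event $\phi^\top A\phi$ is within $O(\eta)$ of a constant. By Cauchy–Schwarz, the complementary event contributes negligibly to its mean. ∎

Let $\rho=d^{-1/4}$, and define
$$g^\circ(z)=\min(1,z_+/\rho),\qquad\chi(z)=(2-|z|/\rho)_+ .$$
Both functions are $1/\rho$-Lipschitz, and $|\mathbf 1\{z>0\}-g^\circ(z)|\le\chi(z)$. Keep the forward pass, and replace the backward pass by
$$\beta_L^\circ=v,\qquad\delta_l^\circ=g^\circ(z_l)\circ\operatorname{clip}\beta_l^\circ,\qquad\beta_l^\circ=W_{l+1}^\top\delta_{l+1}^\circ .$$
On $\Omega$, induction shows that $\delta_l^\circ$ has norm $O(\sqrt d)$ and is $O(\rho^{-1}\log d)$-Lipschitz in $x$. The corresponding features $\phi^\circ$ are bounded on the ball and $\lambda$-Lipschitz there, with $\lambda=O(d^{-1/4}\log d)$.

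Put $E_l=\|\beta_l^\circ-\operatorname{clip}\beta_l^\circ\|+(\log d)\|\chi(z_l)\|$. With terms of index $L+1$ read as zero, we have on $\Omega$
$$\|\delta_l-\delta_l^\circ\|\le C\|\delta_{l+1}-\delta_{l+1}^\circ\|+E_l,$$
$$E_l\le C\|\delta_{l+1}-\delta_{l+1}^\circ\|+\|\beta_l-\operatorname{clip}\beta_l\|+(\log d)\|\chi(z_l)\| .$$

By the first inequality, $\Delta=Cd^{-1/2}\sum_lE_l$ bounds $\|\phi-\phi^\circ\|$ on the ball. This function is $O(\lambda)$-Lipschitz.

Each preactivation is conditionally Gaussian. By Lemma A.1, its variance is bounded below except with probability $O(1/d)$. Hence $\mathbb E\|\chi(z_l)\|^2=O(\rho d)$. The two inequalities and Lemma A.3(a) now give $\mathbb E[\Delta\mathbf 1_\Omega]=O(d^{-1/8}\log d)$. By Markov's inequality, $\mathbb E_x\Delta\le d^{-1/9}$ with high probability. Lemma A.4 applies with $\eta=d^{-1/9}$. ∎

### A.4 Proof of Proposition 3.4(b)

Fix $\varepsilon>0$. It suffices to prove the statement with $C\varepsilon$ in place of $\varepsilon$, where $C$ does not depend on $\varepsilon$.

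#### A.4.1 Gates and Activations Are Nondegenerate

For $\tau\ge1$, define two forward vectors of the same dimension:
$$Y=\big(x,\,(g_l,a_l)_{l=1}^L\big),\qquad U=\big(x,\,(\cos\tau z_l,\sin\tau z_l)_{l=1}^L\big).$$
Let $\Gamma=\operatorname{Cov}_x(Y,U)$.

**Lemma A.5.** *There are constants $\tau$ and $c>0$, depending on $\varepsilon$, such that with high probability $\Gamma$ has at most $C\varepsilon d$ singular values below $c$.*

*Proof.* Order the rows and columns of $\Gamma$ by layer, with $x$ as layer zero. The diagonal block of layer zero is $I$. We divide the remaining entries into three parts.

**A unit against its own test.** Let $J_{lj}$ be the $2\times2$ block of unit $j$ in layer $l\ge1$, and put $\mu_{lj}=\mathbb E_xz_{lj}$. We use the two-sample argument of Diaconis and Freedman (1984).

Given two inputs and the earlier layers, $(z_{lj}(x_1),z_{lj}(x_2),\mu_{lj})$ is Gaussian. By Lemma A.1, its covariance tends to that of $(\mu_l+\sigma_l\zeta_1,\ \mu_l+\sigma_l\zeta_2,\ \mu_l)$. Let $h$ be almost everywhere continuous with polynomial growth, and put $h^*(\mu)=\mathbb Eh(\mu+\sigma_l\zeta)$. Then
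$$\mathbb E\big(\mathbb E_xh(z_{lj})-h^*(\mu_{lj})\big)^2=\mathbb E\prod_{i=1,2}\big(h(z_{lj}(x_i))-h^*(\mu_{lj})\big)\to0 .$$
Consequently $J_{lj}-J_l(\mu_{lj})\to0$ in $L^2$, where $J_l(\mu)$ is the same covariance block under $z\sim\mathcal N(\mu,\sigma_l^2)$.

Given the earlier layers, the $\mu_{lj}$ are independent centered Gaussians whose common variance converges. By the law of large numbers, $d^{-1}\sum_j\|J_{lj}\|_F^2$ converges in probability to a constant. Also, with high probability all but $\varepsilon d$ of the $\mu_{lj}$ lie in a compact interval that does not depend on $\tau$.

Let $p$ be the $\mathcal N(\mu,\sigma_l^2)$ density. Uniformly for $\mu$ in that interval, integration by parts gives
$$\int_0^\infty p(z)e^{i\tau z}dz=\frac{i\,p(0)}\tau+O(\tau^{-2}),\qquad\int_0^\infty zp(z)e^{i\tau z}dz=-\frac{p(0)}{\tau^2}+O(\tau^{-3}).$$
Centering changes these by $O(e^{-\tau^2\sigma_l^2/2})$. Hence $|\det J_l(\mu)|=p(0)^2\tau^{-3}+O(\tau^{-4})$, and the entries of $J_l(\mu)$ are bounded. So for large fixed $\tau$, with high probability, all but $C\varepsilon d$ blocks satisfy $\|J_{lj}^{-1}\|\le C_\varepsilon\tau^3$.

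**Other units in the same or earlier layers.** Let $Y^{lj}$ consist of the coordinates of $Y$ in layers at most $l$, without unit $(l,j)$. It is independent of row $j$ of $W_l$. Integrating out that row gives
$$\mathbb E\big\|\operatorname{Cov}_x(Y^{lj},e^{i\tau z_{lj}})\big\|^2=\mathbb E\Big[\langle\bar Y^{lj}(x_1),\bar Y^{lj}(x_2)\rangle\big(e^{-\tau^2V/2}-e^{-\tau^2\sigma_l^2}\big)\Big],$$
where
$$V=\|a_{l-1}(x_1)-a_{l-1}(x_2)\|^2/N_{l-1}=2\sigma_l^2+O_*(d^{-1/2}).$$
We could subtract the constant because the inner product has mean zero.

The inner product is $O_*(\sqrt d)$, with constants independent of $\tau$. When $V\ge\sigma_l^2$, the second factor is at most $\tau^2e^{-\tau^2\sigma_l^2/2}|V-2\sigma_l^2|$ in absolute value. The event $V<\sigma_l^2$ has probability $O(d^{-q})$ for every $q$. The expectation is therefore at most $Ce^{-c\tau^2}+o(1)$.

Let $E$ be the part of $\Gamma$ formed by all these entries. By Lemma A.2(b) and the convergence of the sums of $\|J_{lj}\|_F^2$, the quantity $\|E\|_F^2/d$ converges in probability to a constant. By Fatou's lemma, $\|E\|_F^2\le Ce^{-c\tau^2}d$ with high probability.

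**Units in later layers.** On $\Omega$, the map $U$ is $C\tau$-Lipschitz. The Gaussian Poincaré inequality gives $\|\operatorname{Cov}_xU\|\le C\tau^2$. Since $\operatorname{tr}\operatorname{Cov}_xY\le Cd$, we get $\|\Gamma\|_F^2\le C\tau^2d$.

**Combining the parts.** The matrix $\Gamma-E$ is block triangular. Replace its exceptional $2\times2$ blocks by identities. Delete the top $\varepsilon d$ singular values of each off-diagonal layer block, and do the same for $E$. These changes have total rank at most $C\varepsilon d$.

The off-diagonal blocks now have norm at most $C\tau/\sqrt\varepsilon$. The triangular matrix therefore has an inverse of norm at most $C_\varepsilon\tau^{4L+3}$. What remains of $E$ has norm at most $C_\varepsilon e^{-c\tau^2/2}$. For a large constant $\tau$, their sum has smallest singular value bounded below. ∎

We fix this $\tau$ from now on.

#### A.4.2 Reducing the Backward Pass to the Gates

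Put $e_l=\bar g_l\circ\bar\beta_l$. We have the identity
$$\delta_l=(\mathbb E_xg_l)\circ\beta_l+\nu_l\circ\bar g_l+e_l .$$
For $l<L$ the first term is linear in $\delta_{l+1}$, and for $l=L$ it does not depend on $x$. Stacking the layers and solving this triangular system gives
$$\delta=\delta^*+\Lambda(\nu\circ\bar g+e).\tag{5}$$
Here $\delta^*$ and $\Lambda$ do not depend on $x$, and $\|\Lambda\|,\|\Lambda^{-1}\|\le C$ on $\Omega$. Write $a=(a_0,\dots,a_{L-1})$.

**Lemma A.6.** $\mathbb E\big\|\mathbb E_x[e\otimes\bar a\otimes\bar U\otimes\bar U]\big\|_F^2=O(d^{3/2})$.

*Proof.* The left side equals
$$\sum_l\mathbb E\big[\langle e_l(x_1),e_l(x_2)\rangle\,\langle\bar a(x_1),\bar a(x_2)\rangle\,\langle\bar U(x_1),\bar U(x_2)\rangle^2\big].$$
Each term is multilinear in ten centered factors, namely $\bar g_l,\bar\beta_l,\bar a,\bar U,\bar U$ at each of the two inputs. In each factor, replace the subtracted mean by the value at a fresh input of its own. This leaves the expectation unchanged.

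Let $\mathcal F$ refer to these twelve inputs. The three inner products involving $a$ and $U$ are $\mathcal F$-measurable, and each is $O_*(\sqrt d)$ by (4).

The first inner product becomes a double difference of terms $\beta_l(x_i)^\top D\beta_l(x_k)$. The diagonal matrix $D$ is a product of two gate differences. So $\|D\|\le1$, and $\operatorname{tr}D=O_*(\sqrt d)$ by (4).

By Lemma A.1, the product in Lemma A.3(c) equals a deterministic number plus $O_*(d^{-1/2})$. That number is the same for all pairs of distinct inputs, so it cancels in the double difference. The conditional expectation of the first inner product is therefore $O_*(1)$. ∎

#### A.4.3 From Units to Weights

Identify a direction in weight space with a block diagonal matrix $\Theta$ whose blocks are $\Theta_l\in\mathbb R^{N_l\times N_{l-1}}$. Put $F(x)=\delta^\top\Theta a$. Then $F=\langle\theta,\phi\rangle$ for $\theta_l=\sqrt{N_LN_{l-1}}\,\Theta_l$. By the min-max principle, it suffices to prove
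$$\mathbb E_xF^2\ge c\|\Theta\|_F^2\tag{6}$$
on a subspace of codimension at most $C\varepsilon d^2$. We build this subspace by imposing linear conditions. All statements below hold with high probability over the weights.

First require $\Theta^\top\delta^*=0$ and $\Theta\,\mathbb E_xa=0$. These are $O(d)$ conditions. By (5),
$$F=\bar Y^\top\Xi\,\bar Y+e^\top\Lambda^\top\Theta\bar a,$$
where $\Xi$ is the symmetric matrix of the quadratic form $\bar g^\top\operatorname{diag}(\nu)\Lambda^\top\Theta\bar a$.

Next require the rows of $\Lambda^\top\Theta$ to vanish at the exceptional indices of Lemma A.3(b). These are at most $C\varepsilon d^2$ conditions. Since $g$ and $a$ occupy different coordinates of $Y$, we then have $\|\Xi\|_F\asymp\|\Theta\|_F$.

Consider the linear map $\Theta\mapsto H:=\mathbb E_x[F\,\bar U\bar U^\top]$. By the definition of the fourth cumulant,
$$H=2\,\Gamma^\top\Xi\,\Gamma+\operatorname{tr}(\Xi\operatorname{Cov}_xY)\operatorname{Cov}_xU+\mathcal E(\Theta).$$
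The linear map $\mathcal E$ collects the cumulant of $(Y,U)$ and the term containing $e$. By Lemmas A.2(c) and A.6, its Hilbert–Schmidt norm on our subspace is $o(d)$. Impose three more sets of conditions:

- $\Xi$ annihilates the left singular vectors of $\Gamma$ that are exceptional in Lemma A.5. This takes at most $C\varepsilon d^2$ conditions and gives $\|\Gamma^\top\Xi\Gamma\|_F\ge c_1\|\Theta\|_F$ for a constant $c_1>0$.
- $\operatorname{tr}(\Xi\operatorname{Cov}_xY)=0$. This is one condition.
- $\Theta$ is orthogonal to the singular directions of $\mathcal E$ with singular value above $c_1$. There are $o(d^2)$ of these.

Now $\|H\|_F\ge c_1\|\Theta\|_F$.

Finally, the second moment matrix of $\bar U\otimes\bar U$ has trace $\mathbb E_x\|\bar U\|^4\le Cd^2$. At most $\varepsilon d^2$ of its eigenvalues exceed $C/\varepsilon$. Require $H$ to be orthogonal to the corresponding eigenvectors. Cauchy–Schwarz then gives
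$$\|H\|_F^2=\mathbb E_x\big[F\cdot\bar U^\top H\bar U\big]\le(\mathbb E_xF^2)^{1/2}(C/\varepsilon)^{1/2}\|H\|_F .$$
This proves (6), using at most $C\varepsilon d^2$ conditions in total. ∎

### A.5 Proof of Theorem 4.1

The signs in $v$ do not affect $K$, and the lengths of the rows of $W=W_1$ do not affect the gates. We may therefore take
$$\phi(x)=\frac{g(Wx)\otimes x}{\sqrt{Nd}},$$
where $g$ is the step function and the rows $w_j$ are independent uniform unit vectors.

**Concentration.** Put $d_*=\min(N,d)$. With high probability, $\|W\|^2\le CN/d_*$. Take $g^\circ$ and $\chi$ from Section A.3 with $\rho=d_*^{-1/4}$, and set
$$\phi^\circ=\frac{g^\circ(Wx)\otimes x}{\sqrt{Nd}},\qquad\Delta=\frac{2\|\chi(Wx)\|}{\sqrt N}.$$
Since $d_*\ge(\log d)^{17}$, Lemma A.4 applies with $\lambda=Cd_*^{-1/4}$ and $\eta=Cd_*^{-1/8}$.

**The second moment.** Let $h_q$ be the orthonormal Hermite polynomials. Define $\psi_q\in\mathbb R^{Nd}$ by
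$$(\psi_q)_{ji}=\frac{(x_i-\partial_i)\,h_q(\langle w_j,x\rangle)}{\sqrt{Nd}}.$$
Its coordinates lie in the Hermite space of degree $q+1$, so different $\psi_q$ are uncorrelated.

For fixed $q$, the derivative terms have total squared $L^2$ norm $q/d$. Hence, for fixed $t$ and uniformly in $W$,
$$\limsup_{d\to\infty}\ \mathbb E_x\Big\|\phi-\sum_{q\le t}\hat g_q\psi_q\Big\|^2\le\sum_{q>t}\hat g_q^2 .$$
Write $S_q=\mathbb E_x\psi_q\psi_q^\top$. By Cauchy–Schwarz, the trace norm of $S-\sum_{q\le t}\hat g_q^2S_q$ tends to zero as first $d\to\infty$ and then $t\to\infty$.

Let $\rho_{jk}=\langle w_j,w_k\rangle$. Gaussian integration by parts gives, for $q\ge1$,
$$Nd\,(S_q)_{ji,ki'}=\mathbf 1\{i=i'\}\,\rho_{jk}^q+q\,\rho_{jk}^{q-1}w_{ji'}w_{ki}.$$
For $j\ne k$ we have $\mathbb E\rho_{jk}^{2q}=O(d^{-q})$. So for $q>\ell$,
$$\mathbb E\|Nd\,S_q-I\|_F^2=O(N+N^2d^{1-q})=o(Nd).$$
Thus $S_q-I/(Nd)$ tends to zero in trace norm, in probability. For $q\le\ell$, the matrix $S_q$ is positive semidefinite of rank at most $d^{q+1}$. We conclude that
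$$S=\frac{\kappa_\ell}{Nd}I+S_{\rm low}+S_{\rm err},\tag{7}$$
where $S_{\rm low}\succeq0$ has rank $O(d^{\ell+1})$ and the trace norm of $S_{\rm err}$ tends to zero in probability.

**Lower bound.** By (7), with high probability all but $o(Nd)$ eigenvalues of $S$ are at least $(\kappa_\ell-o(1))/(Nd)$. Proposition 3.3 gives the first claim.

**Upper bound.** We use the following form of the Marchenko–Pastur theorem (Yaskov, 2016; see also Bai and Zhou, 2008). Let $\psi\in\mathbb R^m$ satisfy $\psi^\top A\psi-\operatorname{tr}A/m\to0$ in probability for every sequence of matrices $A$ of bounded norm. If $n/m\to\gamma\in(0,1)$, the eigenvalue distribution of the Gram matrix of $n$ independent copies converges to the Marchenko–Pastur law. The support of this law is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

Suppose that $N/d^\ell\to\infty$. Then $S_{\rm low}$ has rank $o(Nd)$, so $(1-o(1))Nd$ eigenvalues of $S$ equal $(\kappa_\ell+o(1))/(Nd)$. Project $\phi$ onto their eigenvectors and divide by $\sqrt{\kappa_\ell}$. By concentration, the resulting vector satisfies the hypothesis above.

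The projection changes $K$ by a matrix of rank $o(n)$. Hence, for every $\varepsilon>0$, with high probability a positive fraction of the eigenvalues of $K$ lie below $\kappa_\ell(1-\sqrt\gamma)^2+\varepsilon$. Together with the lower bound, this proves the limit. ∎
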